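# From Deception To Disclosure: REM's Dummy Edges Reveal Part Of A Planted Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual entropy minimization (REM) hides a community structure by adding dummy edges, and it consults that structure to choose them. We ask whether these edges give the structure away. We study two planted communities of equal size on $n$ vertices, with expected degree $d$ between a large power of $\log n$ and a small power of $n$, and with ties broken at random. If the communities are sufficiently pronounced, then at every budget up to $nd^2$ a polynomial-time detector that knows the model parameters labels a constant fraction of the vertices with any prescribed accuracy below 100%. In contrast, modularity minimization, the benchmark that REM outperforms in experiments, has a budget at which every detector's normalized mutual information tends to zero. The leak is caused by REM's normalization, which builds nested bipartite subgraphs on the vertices of low degree.

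## 1 Introduction

The community of a user in a social network can betray private attributes. Liu, Liu, Zhang, Zhu and Li [1] therefore posed community structure deception: add a few edges so that no detector reports the true communities. Their REM deceptor repeatedly adds the edge that minimizes the normalized residual entropy. Against six standard detectors it almost always does better than the modularity minimizing deceptor MOM.

Those detectors do not know that a deceptor has been used. An attacker who does know has a second source of information, since the dummy edges depend on the secret. Can the communities be read from the edges that were added to hide them?

We answer this for the planted bisection model, with edge probability $p$ inside communities, $q\le p$ between them, and expected degree $(\ln n)^{1000}\le d\le n^{1/1000}$. The interesting budget is $k^*=(p-q)n^2/4$, which equalizes the two densities. With ties broken uniformly at random, we prove the following.

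(1) REM never finishes hiding. If $(p-q)n/\sqrt d$ exceeds a constant depending on $\eta$, then at every budget $k\le nd^2$ a polynomial-time detector labels $\Omega(n)$ vertices with error rate at most $\eta$. Near $k^*$ it finds the vertices that originally had the lowest degrees (Theorem 1).

(2) MOM does finish. When $|k-k^*|=o(n\sqrt d)$, no detector achieves non-vanishing normalized mutual information (Theorem 2). The two outputs have exactly the same modularity and the same unnormalized residual entropy.

We also show that, for $n\le k\le nd^2$, a weaker leak to a computationally unbounded attacker survives every tie-breaking rule (Theorem 3).

**Related work.** Community hiding was studied in [2, 3]. The closest counter-measures that we know are [4], which attempts to reverse a permanence-based deceptor, and [5], which tests overlapping detectors against attacks. We know of no earlier recovery guarantee specific to REM. That an optimizing anonymizer can leak through its own choices is the idea of the minimality attack on tables [6].

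Robust algorithms for block models [7, 8, 9] tolerate a limited number of arbitrary edge changes. No guarantee of that kind can cover the budget $k^*$, because Theorem 2 gives an edge set of that size after which recovery is impossible. Our detector works there by using the dummy edges as its signal.

In our model REM is a bipartite relative of the min–min graph process [10]. Growing a decoded region from a small seed is the idea behind spatial coupling [11], and our growth step is a form of truncated power iteration [12]. The easy range of budgets, far from $k^*$, follows the method of Guédon and Vershynin [13].

## 2 Problem Formulation

**Definition 1.** Let $n=2N$ and $0\le q\le p$. Let $\mathcal P=\{X_1,X_2\}$ be a uniformly random partition of $V$ into halves. A pair of vertices is *internal* if it lies in one community and *cross* otherwise. The *planted bisection* $G$ contains each internal pair with probability $p$ and each cross pair with probability $q$, independently.

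Put $d=(N-1)p+Nq$, $k^*=(p-q)N^2$ and $\Lambda=\ln n$. Throughout we assume
$$\Lambda^{1000}\le d\le n^{1/1000}.$$
"Whp" means with probability tending to 1 as $n\to\infty$.

Consider a graph with $m$ edges in which $X_j$ has volume $\nu_j$ and spans $m_j$ edges. By [1, Eqs. (4), (8)], its normalized residual entropy is $\rho=\mathcal R/\mathcal Z$, where
$$\mathcal R=\sum_j 2m_j\ln\frac{2m}{\nu_j},\qquad \mathcal Z=\sum_v \deg(v)\ln\frac{2m}{\deg(v)}.$$
Its modularity is $\sum_j[m_j/m-(\nu_j/2m)^2]$.

**Definition 2.** One step of REM adds a non-edge that minimizes the resulting $\rho$. One step of MOM adds a non-edge that minimizes the resulting modularity. Ties, which [1] leaves open, are broken uniformly at random unless stated otherwise. We write $G_k$ for the graph after $k$ steps of REM.

A detector receives the published graph and the numbers $p,q,k$. As in [1], its output $\mathcal P'$ is scored by the normalized mutual information
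$$D(\mathcal P,\mathcal P')=\frac{H(\mathcal P)-H(\mathcal P\mid\mathcal P')}{\max\{H(\mathcal P),H(\mathcal P')\}}.$$

**Notation.** We write $d_v$ for the degree in the original graph $G$ and $\deg(v)$ for the current degree. The set $\mathrm{Low}_j(r)$ consists of the $r$ vertices of $X_j$ with smallest $d_v$, with ties resolved by a fixed order. Put
$$\Delta=\lceil3d^2\rceil,\qquad w=\lfloor\sqrt{d/\Lambda}\rfloor,\qquad \ell_s=\ln(en/s).$$
For an integer $t$, called a *level*, let
$$S_t^j=\{v\in X_j:d_v\le t\},\quad S_t=S_t^1\cup S_t^2,\quad s_t=\mathbb E|S_t^j|,\quad \hat s_t=\max_j|S_t^j|,\quad h_t=s_t^{2/3}.$$

We use Feller's form of Cramér's theorem [15]. For a sum of independent Bernoulli variables with variance $\sigma^2\to\infty$, the probability of falling $z\sigma$ below the mean is $(1+o(1))\Phi(-z)$, uniformly for $0\le z=o(\sigma^{1/3})$. Here $\Phi$ is the normal distribution function. Together with the central limit theorem, this gives
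$$s_t=(1+o(1))\,N\,\Phi\big((t-d)/\sqrt d\big)\quad\text{uniformly for } t\ge d-2\sqrt{d\Lambda}.\tag{1}$$
Let $t_0$ be the least level with $s_t\ge d^{30}$. By (1), $t_0>d-2\sqrt{d\Lambda}$. Moreover $s_{t+1}\sim s_t$ and $s_{t+w}=O(s_t)$ for $t\ge t_0-1$, and $s_t\ge N/3$ for $t\ge d$.

Finally, let $W(t)=\sum_{t'<t}s_{t'}=N\,\mathbb E(t-d_v)_+$. Define the *final level* $T$ by $W(T)\le k<W(T+1)$. Since $0\le\mathbb E(t-d_v)_+-(t-d)_+\le\sqrt d/2$, we have
$$k/N-O(\sqrt d)\le (T-d)_+\le k/N.\tag{2}$$
Also $T>t_0$ if $k\ge n$, and $T\ge d$ if $k\ge n\sqrt d$.

## 3 Detection From Dummy Edges

REM raises the lowest degrees first. So the vertices of lowest degree are joined to each other before anyone else is touched, then a slightly larger set is joined, and so on. All these edges cross $\mathcal P$. The detector finds a small dense piece of this nested structure and follows it outwards.

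The procedure $\mathrm{Grow}(U_1,U_2,g)$ takes two sets of equal size $s$. It sorts all vertices by
$$f(v)=\#\{\text{neighbours of }v\text{ in }U_2\}-\#\{\text{neighbours of }v\text{ in }U_1\}.$$
The top $gs$ vertices become the new $U_1$, and the bottom $gs$ become the new $U_2$. The *$\theta$-core* of a graph is its largest subgraph of minimum degree at least $\theta$.

---

**Algorithm 1: A detector for REM**

**Input:** $G_k$ with adjacency matrix $A$; $p,q,k$; an error rate $\eta\le 0.1$, which determines constants $C_0$ and $\epsilon_0$.

**Output:** Disjoint sets $U_1,U_2$ of equal size.

1. If $|k-k^*|\ge C_0n\sqrt d$, put $B=A-\frac12(p+q+k/N^2)\mathbf 1\mathbf 1^{\mathsf T}$. Maximize $\operatorname{sign}(k^*-k)\langle B,Z\rangle$ over $Z\succeq0$ with unit diagonal. Split $V$ into halves by the order of the coordinates of the optimizer's top eigenvector, and return them.
2. For $\theta=\sqrt d/\Lambda$, compute the $\theta$-core of the subgraph induced by each ball of radius 100. Let $Y$ be the vertex set of the largest one.
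3. Cut $G_k[Y]$ by the Goemans–Williamson algorithm, keeping the best of $n$ roundings. Trim the larger part to get sets $U_1,U_2$ of equal size.
4. Apply Grow once with $g=\lceil\Lambda^4\rceil$.
5. Apply Grow with $g=\lceil10/\eta\rceil$ as long as $g|U_1|\le\epsilon_0n$. Return $U_1,U_2$.

---

In this section we condition on $\mathcal P$ and assume $k\le nd^2$.

**Lemma 1.** *Whp the following hold.*

*(a) $\sum_{v\in U}|d_v-d|=O(s\sqrt{d\ell_s})$ for all $s\le n$ and all $U$ with $|U|\le s$.*

*(b) $\sum_{t'\le t}\big||S_{t'}^j|-s_{t'}\big|\le h_t$ for $j=1,2$ and $t_0\le t\le\Delta$.*

*Proof.* (a) For fixed signs, $\sum_{v\in U}\pm(d_v-d)$ is a sum of independent centred terms bounded by 2, with variance $O(sd)$. Apply Bernstein's inequality and a union bound over the at most $(2en/s)^s$ signed sets.

(b) For distinct $u,v\in X_j$, the events $d_u\le t$ and $d_v\le t$ are independent given the status of the pair $uv$. Their covariance is $p(1-p)\alpha^2$, where $\alpha$ is the probability that $u$ has exactly $t$ neighbours other than $v$. As $(1-p)\alpha\le s_t/N$, we get $\operatorname{Var}|S_t^j|\le s_t+2ps_t^2=O(ds_t)$. So the sum in (b) has mean $O(\Delta\sqrt{ds_t})$. By Markov's inequality, (b) fails for some $t$ with probability $O(\Delta^2d^{1/2}s_{t_0}^{-1/6})=O(d^{-1/2})$. ∎

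Fix $G$ satisfying Lemma 1 and having an internal edge, as it does whp. Each vertex $v$ has a *stub* at every level $t\ge d_v$. The stub is *used* when $\deg(v)$ passes from $t$ to $t+1$. By Lemma 1(b), each community has $W(t)\pm h_t$ stubs below level $t$, for $t_0\le t\le\Delta$. Let $F(x)=(x+1)\ln(x+1)-x\ln x$, which is strictly increasing.

**Lemma 2.** *Under any tie-breaking rule, the following hold during the first $nd^2$ steps.*

*(a) All degrees are at most $\Delta$. The non-edges minimizing $\rho$ are exactly the cross non-edges $uv$ minimizing $F(\deg u)+F(\deg v)$.*

*(b) Let $t_0\le t\le\Delta$, and suppose that step $i$ uses a stub of level at least $t$ in $X_j$. Then at most $\Delta$ vertices of $X_j$ have degree below $t$, at most $\Delta^2$ stubs of $X_j$ below level $t$ are unused, and $i>W(t)-2h_t$.*

*Proof.* We use induction on the steps. Earlier dummy edges are cross, so $\nu_1\sim\nu_2$ by Lemma 1(a). All cross non-edges give the same positive numerator $\mathcal R_c$, as observed in [1, Lemma 2]. An internal non-edge in $X_1$ gives a numerator $\mathcal R_i$ with
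$$\mathcal R_i-\mathcal R_c\ge2\ln\frac{2m+2}{\nu_1+2}-\frac{2m_1}{\nu_1+1}\ge2\ln2-1-o(1)>\tfrac13,\tag{3}$$
and likewise for $X_2$.

Adding $uv$ makes the denominator a constant minus $F(\deg u)+F(\deg v)$. So two candidates have denominators differing by at most $2F(\Delta)\le4\ln d+O(1)$. A cross candidate has $\mathcal R_c\le(2m+2)\ln2$ and $\mathcal Z_c\ge(m+1)\Lambda$, so its ratio $\rho_c$ is at most $2/\Lambda$. Thus $\mathcal R_i-\mathcal R_c>\rho_c(\mathcal Z_i-\mathcal Z_c)$, which says that every internal candidate is worse. This identifies the minimizers.

If $uv$ is chosen, then $v$ is adjacent to every vertex of $u$'s community that has smaller degree than $u$. There are at most $\Delta$ such vertices. Hence $\deg u\le\nu_j/(N-\Delta)\le(1+o(1))(d+2d^2)<\Delta-1$, which completes the induction. The same observation gives (b), since each step uses one stub in each community and $\Delta^2=o(h_t)$. ∎

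The next lemma replaces the greedy process by independent random matchings.

**Lemma 3.** *Let $k\ge n$. For $t_0\le t<T$, let $M_t$ be independent uniformly random matchings of maximum size between $S_t^1$ and $S_t^2$. They can be coupled with REM so that whp:*

*(a) each vertex $v$ is* served *at all but $\Lambda$ levels $t$ with $\max(d_v,t_0)\le t<T$, meaning that its edge in $M_t$ is a dummy edge using the level-$t$ stubs of both ends;*

*(b) the dummy edges differ from the multigraph $\sum_tM_t$ in $O(d^{31})$ edges together with a multigraph of maximum degree $O(\Lambda)$.*

*Proof.* Let *round $t$* consist of the $n_t=\lfloor s_t-s_t^{5/6}\rfloor$ steps following step $b_t=\lceil W(t)+2h_t\rceil$. It ends before step $W(t+1)-2h_{t+1}$. So it ends before step $k$, and by Lemma 2(b) before any stub of higher level is used.

*The minimum degree in round $t$.* Until the round ends, each community has at least $h_t$ unused stubs of level at most $t$, hence more than $\Delta$ vertices of degree at most $t$. So any vertex of degree below $t$ lies in a cross non-edge of cost less than $2F(t)$. While such a vertex exists, every step therefore uses a stub below level $t$.

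By step $W(t)+h_t+1$, both communities have used a stub of level at least $t$. By Lemma 2(b), at most $2\Delta^2$ lower stubs then remain, and these are gone by step $b_t$. Consequently each step of round $t$ is uniform among the *admissible* pairs, namely the cross non-edges whose ends both have degree $t$.

*Before the round.* Call $v\in S_t$ *stale* if its level-$t$ stub is used by step $b_t$. By Lemma 2(b), this can happen in at most $5h_t$ steps, so there are $O(h_t)$ stale vertices. Suppose such a step uses a level-$t$ stub in $X_j$, and condition on the other end of the edge. The end in $X_j$ is then uniform among the non-neighbours of degree $t$. There are at least $|S_t^j|-5h_t-2\Delta\ge s_t/2$ of these. So a given vertex becomes stale with probability $O(s_t^{-1/3})$.

*The coupling.* List $S_t^1$ and $S_t^2$ in fresh independent uniform orders, and let $M_t$ pair the entries in equal positions. At the $i$th step of the round, propose the pair currently in position $i$. Accept it if it is admissible. Otherwise reject it, draw a uniform admissible pair afresh, and swap its ends into position $i$ of the two lists.

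By induction, the earlier positions hold the edges of the round so far. Given all proposals and choices, the remaining entries are in independent uniform orders. So each step has the law required by REM.

At step $i$, each list has $(1+o(1))r$ remaining entries, where $r=s_t-i+1\ge s_t^{5/6}$. A remaining vertex that is not stale has $O(h_t)$ inadmissible partners among them. So a rejection has probability $O(h_t/r)$.

Fix $v\in S_t^1$ that is not stale; the case of $S_t^2$ is symmetric. Its initial position exceeds $n_t$ with probability $O(s_t^{-1/6})$. Otherwise $v$ is served unless one of the following happens at some step:

- $v$ is in a rejected proposal;
- $v$ is in the replacement pair;
- the replacement's end in $X_2$ is taken from the position that $v$ occupies.

Each has probability $O(h_t/r^2)$ at step $i$. For the first, $v$ is proposed with probability $O(1/r)$ and its partner is independent. For the other two, given a rejection, the replacement is uniform on $(1-o(1))r^2$ pairs and the unrevealed orders are independent and uniform. Summing over $r$ gives $O(h_ts_t^{-5/6})=O(s_t^{-1/6})$.

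*Conclusion.* Given everything up to the end of the previous round, $v$ fails to be served at level $t$ with probability $O(s_t^{-1/6})=O(d^{-5})$. These bounds sum to less than 1 over the at most $\Delta$ levels. So $v$ fails at least $\Lambda$ times with probability at most $1/\lceil\Lambda\rceil!=o(1/n)$. This proves (a).

For (b), there are $O(d^{31})$ stubs below level $t_0$. By Lemma 2(b), no stub of level $T+2$ or more is used. Every other discrepancy at $v$ comes from level $T$, level $T+1$, or a level at which $v$ is not served. ∎

Write $e(U,U')=\mathbf 1_U^{\mathsf T}A\mathbf 1_{U'}$. Define the non-increasing function
$$K(t)=\sum_{\max(t,t_0)\le t'<\min(d,T)}\frac1{\hat s_{t'}}.$$
Let $K(U,U')$ be the sum of $K(\max(d_u,d_v))$ over the cross pairs $(u,v)\in U\times U'$. Each level contributes at most 1 to $K(\{u\},V)$, so
$$K(U,V)=O(|U|\sqrt{d\Lambda}).\tag{4}$$
Let $\mu(U,U')$ be the sum over $U\times U'$ that gives weight $q+k/N^2$ to cross pairs and $p$ to the others. Put $\bar d=d+k/n$.

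**Lemma 4.** *Let $k\ge n$. Whp, for all $d^{31}\le s\le n$ and all $U,U'$ of size at most $s$,*
$$e(U,U')=\mu(U,U')+K(U,U')+O\Big(s\sqrt{\bar d\,\ell_s\,s/n}+s\,d^{1/3}\Big).$$

*Proof.* For an interval $I$ of levels, let $e_I(U,U')$ be the corresponding count in $\sum_{t\in I}M_t$, and let $\bar e_I$ be its mean given $G$. The count splits into two sums of independent hypergeometric variables. These satisfy Bernstein's bound, because sampling without replacement has exponential moments at most those of sampling with replacement [16, Theorem 4]. A union bound gives, whp for all $I$, all $s\ge1$ and all $U,U'$ of size at most $s$,
$$|e_I(U,U')-\bar e_I(U,U')|=O\Big(\sqrt{\bar e_I(U,U')\,s\ell_s}+s\ell_s\Big).\tag{5}$$
Separately, the same bound holds whp for the edges of $G$ around their mean.

Take $I=[t_0,T)$. The levels below $d$ contribute exactly $K(U,U')$ to the mean. The other levels give a cross pair $(u,v)$ the weight
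$$\sum_{\max(d,d_u,d_v)\le t<T}\frac1{\hat s_t}=\frac{k}{N^2}+O\Big(\frac{\sqrt d+|d_u-d|+|d_v-d|}{n}\Big).$$
Here we used (2) and
$$\sum_{t\ge d}\Big(\frac1{\hat s_t}-\frac1N\Big)\le\frac4{N^2}\sum_{t\ge d}(N-|S_t^1|)=O(\sqrt d/n),$$
which follows from Lemma 1(a). By Lemma 1(a) again, the errors sum to $O(s^2\sqrt{d\ell_s}/n)$ over $U\times U'$.

The total mean is $O(s^2\bar d/n+s\sqrt{d\Lambda})$. So the random deviations are $O(s\sqrt{\bar d\ell_ss/n}+sd^{1/4}\Lambda)$. Lemma 3(b) adds $O(s\Lambda+d^{31})$. All these errors are within the stated bound. ∎

For the next two lemmas, fix $C_0$ and $\eta$, and suppose that
$$|k-k^*|\le C_0n\sqrt d,\qquad k\ge n\sqrt d.\tag{6}$$
Implied constants may now depend on $C_0$. We work on the events of Lemmas 1, 3 and 4, including (5). Under (6) we have $T\ge d$, $\bar d=O(d)$ and $q+k/N^2=p+O(\sqrt d/n)$. Lemma 4 becomes
$$e(U,U')=p|U||U'|+K(U,U')+O\Big(s\sqrt{d\ell_ss/n}+sd^{1/3}\Big).\tag{7}$$
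Only the term $K$ now distinguishes cross pairs from internal ones.

**Definition 3.** A pair $(U_1,U_2)$ is an *$(s,r)$-seed* if $|U_j|=s$ and $|U_j\cap\mathrm{Low}_j(r)|\ge0.9s$ for $j=1,2$.

**Lemma 5.** *Up to exchanging $X_1$ and $X_2$, Step 3 whp produces an $(s,r)$-seed with $s\le n^{1/4}$, $r\ge d^{31}$ and $r=O(s\Lambda^{7/2})$.*

*Proof.* *The core is large.* Let $t_1$ be the least level with $s_t\ge d^{32}$, and let $I_i=[t_1+iw,t_1+(i+1)w)$ for $0\le i\le99$. We have $s_{t_1+100w}=O(d^{32})$, so all these levels are below $d$.

Let $B_0$ consist of one vertex of $S_{t_1}$. Let $B_{i+1}$ be the set of partners of the vertices of $B_i$ at those levels of $I_i$ where they are served. Then $B_i\subseteq S_{t_1+iw}$, and each vertex of $B_i$ is served at least $w/2$ times in $I_i$. By (5),
$$\frac{w|B_i|}2\le e_{I_i}(B_i,B_{i+1})\le\frac{2w|B_i||B_{i+1}|}{\hat s_{t_1}}+O\big(\Lambda(|B_i|+|B_{i+1}|)\big).$$
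So $|B_{i+1}|\ge\min(\hat s_{t_1}/8,\ d^{1/3}|B_i|)$, and $|B_{99}|=\Omega(d^{32})$.

The edges defining $B_{100}$ lie in a ball of radius 100. They form a graph with $O(d^{32})$ vertices, $\Omega(wd^{32})$ edges and maximum degree at most $w$. Repeatedly deleting vertices of degree below $\theta=o(w)$ removes $o(wd^{32})$ edges, so $\Omega(d^{32})$ vertices survive. Thus $y=|Y|$ satisfies $d^{31}\le y\le(\Delta+1)^{100}\le n^{1/4}$. For subsets of $Y$, (7) reads
$$e(U,U')=K(U,U')+O(yd^{1/3}).\tag{8}$$

*The core is nearly bipartite.* By (4) and (8), $Y$ spans $O(y\sqrt{d\Lambda})$ edges, of which $O(yd^{1/3})$ are internal. If some cut misses a fraction $\delta$ of a graph's edges, Goemans–Williamson rounding misses an expected fraction $O(\sqrt\delta)$ [14]. So whp the parts $Y_1,Y_2$ found in Step 3 each span $O(y\Lambda d^{5/12})$ edges.

*The cut is nearly the true one.* Let $t_2$ be the least level with $s_t\ge y\Lambda^2$. Then
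$$yK(t_2)=O(\sqrt d\,\Lambda^{-3/2})=o(\theta),\qquad K(t_2)\ge w/\hat s_{t_2+w}=\Omega(\sqrt d\,\Lambda^{-5/2}/y).$$
For $Y'=Y\setminus S_{t_2}$, (8) gives $\theta|Y'|\le e(Y',Y)\le o(\theta)|Y'|+O(yd^{1/3})$. Hence $|Y'|=o(y\Lambda^{-3/2})$. The core has at least $\theta y/3$ cross edges, so (4) and (8) give $|Y\cap X_j|=\Omega(y\Lambda^{-3/2})$ for both $j$. Finally,
$$|Y_i\cap S_{t_2}^1|\,|Y_i\cap S_{t_2}^2|\,K(t_2)\le K(Y_i,Y_i)=O(y\Lambda d^{5/12}).$$
So one of these two intersections has size $O(y\Lambda^{7/4}d^{-1/24})=o(y\Lambda^{-3/2})$.

Thus each $Y_i$ lies in a single $S_{t_2}^j$, up to $o(y\Lambda^{-3/2})$ vertices. Both communities meet $Y$ in $\Omega(y\Lambda^{-3/2})$ vertices. So the two parts correspond to different communities, and both have size $\Omega(y\Lambda^{-3/2})$. Trimming gives the claim with $r=\hat s_{t_2}\sim y\Lambda^2$. ∎

**Lemma 6.** *There is $c_1>0$, depending only on $C_0$, with the following property. Let $(U_1,U_2)$ be an $(s,r)$-seed and let $s'=gs$. Suppose that*
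$$d^{31}\le r\le\eta s'/10,\qquad g\le2\Lambda^4,\qquad s'\le n/10,\qquad g\,\ell_{s'}\sqrt{s'/n}\le c_1\eta^2.$$
*Then the output of* Grow *satisfies $|U_j'\setminus\mathrm{Low}_j(s')|\le\eta s'$ for $j=1,2$.*

*Proof.* By symmetry take $j=1$, and write $\ell=\ell_{s'}$. Let $\tau$, $a$ and $b$ be the least levels with
$$s_\tau\ge1.1r,\qquad |S_a^1|\ge s',\qquad s_b\ge(1+\eta/5)s'.$$
Then $S_\tau$ contains both sets $\mathrm{Low}_j(r)$ and has at most $3r$ elements. Also $|S_b^1|\le(1+\eta/4)s'$ and $\tau\le a<b\le d$.

On $[(a-d)/\sqrt d,\,0]$ we have $(\ln\Phi)'=O(\sqrt\ell)$. So (1) gives $b-a=\Omega(\eta\sqrt{d/\ell})$, and hence
$$K(a)-K(b)=\Omega\big(\eta\sqrt{d/\ell}\,/s'\big).\tag{9}$$

Let $\bar f(v)=K(\{v\},U_2)-K(\{v\},U_1)$. For $v\in X_1$ this equals $\phi(d_v)$, where
$$\phi(t)=\sum_{u\in U_2\cap X_2}K(\max(d_u,t))-\sum_{u\in U_1\cap X_2}K(\max(d_u,t)).$$
Let $\tau\le t\le t'$. As $t$ increases to $t'$, each summand falls by an amount between 0 and $K(t)-K(t')$. At least $0.9s$ summands of the first sum fall by the full amount, and the second sum has at most $0.1s$ summands. Therefore
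$$\phi(t)-\phi(t')\ge0.8s\,(K(t)-K(t')).\tag{10}$$
In particular $\phi$ is non-increasing and non-negative on $[\tau,\infty)$, since it vanishes from $d$ on. Symmetrically, $\bar f\le0$ on $X_2\setminus S_\tau$. So $\bar f\ge\phi(a)$ on $\mathrm{Low}_1(s')\setminus S_\tau$, and $\bar f\le\phi(b)$ outside $S_b^1\cup S_\tau$.

Suppose that $|U_1'\setminus\mathrm{Low}_1(s')|>\eta s'$. Then we can choose
$$Q\subseteq\mathrm{Low}_1(s')\setminus(U_1'\cup S_\tau),\qquad Q'\subseteq U_1'\setminus(S_b^1\cup S_\tau),$$
both of size $\lceil\eta s'/4\rceil$. Grow preferred $Q'$ to $Q$, so $\sum_Qf\le\sum_{Q'}f$. By (9) and (10), however,
$$\sum_Q\bar f-\sum_{Q'}\bar f=\Omega\big(\eta^2s\sqrt{d/\ell}\big).$$
Apply (7) with size bound $s'$. The terms in $p$ cancel because $|U_1|=|U_2|$, and we obtain
$$\eta^2=O\big(g\ell\sqrt{s'/n}+g\sqrt\ell\,d^{-1/6}\big).$$
The second term is $o(1)$, so this is impossible when $c_1$ is small enough. ∎

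**Theorem 1.** *For every $\eta\in(0,0.1]$ there are $C_0,\epsilon>0$ such that, in the model of Section 2 with $k\le nd^2$, Algorithm 1 runs in polynomial time and whp satisfies the following, up to exchanging $U_1$ and $U_2$.*

*(a) If $|k-k^*|\ge C_0n\sqrt d$, then $|U_j|=N$ and $|U_j\setminus X_j|\le\eta N$.*

*(b) If $|k-k^*|<C_0n\sqrt d$ and $k\ge n\sqrt d$, then $|U_1|=|U_2|=s\ge\epsilon n$ and $|U_j\setminus\mathrm{Low}_j(s)|\le\eta s$.*

*If $(p-q)n\ge4(C_0+1)\sqrt d$, every budget $0\le k\le nd^2$ falls under (a) or (b).*

*Proof.* (a) Let $x\in\{\pm1\}^V$ indicate the communities, and put $\beta=2(k^*-k)/n^2$. By Lemma 1(a), $K(V,V)\le2\sum_{t<d}|S_t^1|=O(n\sqrt d)$. So Lemma 4 with $s=n$ gives
$$\|B-\beta xx^{\mathsf T}\|_{\infty\to1}=O\big(n\sqrt{\bar d}\big),$$
with an absolute constant. For $k<n$, apply the lemma to $G_n$, which differs from $G_k$ in at most $n$ edges.

Grothendieck's inequality gives $|\langle E,Z\rangle|\le2\|E\|_{\infty\to1}$ for every matrix $E$ and feasible $Z$ [13, Fact 3.2]. Hence the optimizer satisfies $x^{\mathsf T}Zx\ge(1-\delta)n^2$, with $\delta=O(n\sqrt{\bar d}/|k-k^*|)$. As $\bar d\le2d+|k-k^*|/n$, we have $\delta=O(1/C_0)+o(1)$.

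It follows that $\|Z-xx^{\mathsf T}\|_F^2\le2\delta n^2$. By the Davis–Kahan theorem, the top eigenvector, scaled to length $\sqrt n$, is within squared distance $O(\delta n)$ of $\pm x$. So Step 1 misplaces $O(\delta n)$ vertices. Choose $C_0$ large enough.

(b) Lemma 5 supplies a seed, and Step 4 meets the conditions of Lemma 6. Each application of that lemma returns an $(s',s')$-seed, since $\eta\le0.1$. With $g=\lceil10/\eta\rceil$, the conditions continue to hold while $s'\le\epsilon_0n$, for a small constant $\epsilon_0$. This is because $\sqrt z\ln(e/z)\to0$ as $z\to0$. The final size exceeds $\epsilon n$ with $\epsilon=\epsilon_0/g$.

The last assertion holds because its hypothesis says that $k^*\ge(C_0+1)n\sqrt d$. ∎

For $\eta=0.1$, take $\mathcal P'$ to consist of $U_1$, $U_2$ and the remaining vertices. We may assume $\epsilon\le1/2$. In both cases the mutual information is at least $\epsilon$ bits and $H(\mathcal P')\le\log_23$. So $D(\mathcal P,\mathcal P')\ge\epsilon/2$.

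## 4 Comparison Of Deceptors

**Modularity minimization.** The leak is not forced by the budget, or by the use of cross edges.

**Theorem 2.** *In the model of Section 2, run MOM for $k$ steps, where $|k-k^*|=o(n\sqrt d)$. For every detector, efficient or not, $D(\mathcal P,\mathcal P')\to0$ in probability.*

*Proof.* All cross non-edges give the same modularity. An internal non-edge in $X_1$ gives a value larger by
$$\frac1{m+1}-\frac{2\nu_1-2\nu_2+2}{4(m+1)^2}>0,$$
and likewise for $X_2$. So MOM adds uniformly random cross non-edges. Given $\mathcal P$ and the final number $j$ of cross edges, the output is therefore distributed as an Erdős–Rényi graph $G(n,p)$ conditioned to have $j$ cross edges.

Whp $j=pN^2+o(n\sqrt d)$. Since $N^2p\ge nd/4$, for such $j$ we have
$$\Pr[\mathrm{Bin}(N^2,p)=j]\ge\frac1{N^2+1}\exp\Big(-\frac{(j-pN^2)^2}{N^2p(1-p)}\Big)=e^{-o(n)}.$$
Consider any event that has probability $e^{-\Omega(n)}$ when the graph is $G(n,p)$, independent of $\mathcal P$. By this bound it has probability $o(1)$ under MOM. So it suffices to show that $\Pr[D(\mathcal P,\mathcal P')\ge\delta]=e^{-\Omega(n)}$ for fixed $\delta>0$, uniformly over fixed partitions $\mathcal P'$.

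Measure entropy in bits. If $H(\mathcal P')>1/\delta$, then $D<\delta$. Otherwise the classes of size at most $\sqrt n$ contain $O(n/\log n)$ vertices, so $\mathcal P'$ has $o(n)$ classes. There are then $2^{o(n)}$ possible lists of the sizes in which $X_1$ meets these classes.

If $D\ge\delta$, then $H(\mathcal P\mid\mathcal P')\le1-\delta$. A list with this property arises from at most $2^{nH(\mathcal P\mid\mathcal P')}\le2^{(1-\delta)n}$ choices of $X_1$. There are $2^{n-o(n)}$ choices in total, which proves the claim. ∎

**The role of the normalization.** Suppose $k^*\ge2n\sqrt d$ and take $k=\lfloor k^*\rfloor$. Theorem 1 applies to REM, and Theorem 2 applies to MOM. Both deceptors add only cross edges, so their outputs have the same modularity and the same $\mathcal R$.

By (3), a deceptor minimizing the unnormalized residual entropy $\mathcal R/2m$ would also add uniformly random cross edges, and would satisfy Theorem 2. The leak therefore comes entirely from dividing by the structural entropy, which is what makes REM prefer low degrees.

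**Other tie-breaking rules.** Cleverer tie-breaking cannot remove the leak altogether.

**Theorem 3.** *In the model of Section 2, let $n\le k\le nd^2$ and $s=\lfloor n/d\rfloor$. Whp, for every tie-breaking rule, every densest $s$-vertex subgraph of $G_k$ has $\Omega(n/\sqrt{d\ln d})$ edges, and a $1-o(1)$ fraction of them join different communities.*

*Proof.* Let $t$ be the least level with $s_t\ge s/3$, so that $|S_t|\le s$ and $W(t)\le ds_t\le n$. Put $w'=\lfloor\sqrt{d/\ln d}\rfloor$. By (1), $s_{t-w'}=\Omega(s)$, so $W(t)=\Omega(sw')$. By Lemma 2(b), the first $\lfloor W(t)-2h_t\rfloor$ dummy edges lie inside $S_t$. This gives the edge count.

By the version of (5) for $G$, any $s$ vertices span $O(ps^2+s\ell_s)=O(s\ln d)=o(sw')$ original edges. All other edges are dummy edges, and these are cross by Lemma 2(a). ∎

## 5 Conclusions and Future Work

For two sufficiently pronounced planted communities and random tie-breaking, the ranking of REM and MOM is reversed against an informed detector. MOM has a budget at which the normalized mutual information of every detector vanishes. At every budget up to $nd^2$, REM leaves a constant fraction of the vertices exposed, and near $k^*$ these are the users with the fewest original links.

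The results are asymptotic. The constant $\epsilon$ is small, the degree range is not optimized, and we have run no experiments. Open directions include (1) three or more communities, where the numerator of $\rho$ also influences which pair of communities is joined; (2) bounded degree; (3) the largest attainable value of $D$ at $k=k^*$; and (4) whether some tie-breaking rule reduces the leak to $o(n)$ vertices.
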